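# Can One Transformer Block Read Its Own Histogram?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the embedding dimension is at least the vocabulary size $m$, one attention head can compute the histogram of a context of length $n$. Can the rest of the block then report the largest count? We show that at polynomial size it cannot. With $\kappa=\min\{m,n\}$, a standard block needs size $\kappa^{\Omega(\log\kappa)}$ to output this number, even approximately, or to decide whether the most frequent token has an even index. The bound allows any dimension, any number of softmax heads, unbounded attention logits, arbitrary positional encodings, gated MLPs and layer normalization. The previous lower bound for this task was linear in $\kappa$, and said nothing once the histogram fit in the model. With $\kappa^{1-\Omega(1)}$ heads and no normalization, our bound rises to $\exp(\kappa^{\Omega(1)})$. With unrestricted heads, going beyond quasi-polynomial size would prove that MAJORITY is not in $\mathsf{ACC}^0$.

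## 1 Introduction

Lower bounds for one-layer transformers usually show that too little information reaches the last token. Yehudai et al. (2024) use this approach for the Most Frequent Element (MFE) task, in which the model outputs the count of the commonest token. For $h$ heads of dimension $d$ and $p$ bits of precision, they prove $dhp=\Omega(\kappa)$. They also observe that when $d\ge m$, one head delivers the whole histogram to the last token, and they conclude that MFE has a phase transition at $d=m$.

Here we ask what happens after the histogram has arrived. For example:

> *In the string k e e k t e t k e, which letter is the commonest? How often does it occur? Is it a vowel?*

The first question needs no MLP, since the histogram can serve as the vector of output logits. For the second, Yehudai et al. apply a network of Safran et al. (2024) for the maximum. They describe it as having one hidden layer, but it has two, whereas the MLP in a transformer block has one.

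One might expect the rest of the block to make up for the missing layer. Each softmax head performs a division, and so does each normalization. These operations do help. We show that heads can replace the missing layer at polynomial cost when all counts are $O(\log m)$. For this reason, lower bounds for shallow MLPs do not settle the question.

Our main result is that the second and third questions require superpolynomial size, however that size is divided among dimension, heads, neurons and weight magnitudes. The key step is to fill most of the context with random tokens that stabilize all the softmax denominators at once. Attention then acts as a low-degree polynomial of the remaining tokens, which lets us apply multiparty communication complexity.

We also find a phase transition in the number of heads. Take $n=\Theta(m)$, bounded counts and no normalization. Then $O(m)$ scalar heads give a polynomial-size solution, while $m^{1-\Omega(1)}$ heads of any dimension require size $\exp(m^{\Omega(1)})$. Thus $d$ and $h$, which enter the earlier bound symmetrically, are not interchangeable.

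## 2 Related Work

The closest work is Yehudai et al. (2024), from which we take the MFE task, the histogram solution and a reduction from set disjointness. Behrens et al. (2024) study how small models divide counting between attention and the MLP.

Two-party communication arguments for one layer (Sanford et al., 2023; Peng et al., 2024) allow an arbitrary MLP, so their bounds cannot exceed the bit length of the input. Another approach treats attention as a rational function (Kozachinskiy et al., 2026; Hsu, 2026; Hsu and Xu, 2026). Clearing denominators gives degree proportional to $h$, which is uninformative once $h\ge n$. Larger bounds are known for low-rank heads (Amsel et al., 2024), and by counting arguments for non-explicit functions (Rajaraman et al., 2026). We know of no earlier superpolynomial bound for a counting task against a full block with unrestricted softmax heads.

For MLPs alone, Safran et al. (2024) show that approximating the maximum of $m$ numbers to accuracy $m^{-\Theta(\ell)}$ with one hidden layer requires width $m^\ell$, assuming exponentially bounded weights. In that setting each neuron sees a linear function of the input. In ours it sees a sum of many ratios.

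Our proof borrows several ideas from circuit complexity. Combining a random restriction with the multiparty argument of Håstad and Goldmann (1991) is due to Razborov and Wigderson (1993). The discrepancy bound and its use to obtain polynomials are due to Sherstov (2012, 2014); see also Rao and Yehudayoff (2015). The final growth argument follows Beigel (1994), and our use of rational approximation follows Beigel et al. (1995). The new ingredients are a restriction lemma for softmax heads and counting instances that survive the restriction.

## 3 Problem Setup

The input is $x_1,\dots,x_n\in[m]$. Let $c_j$ be the count of token $j$, let $\mathrm{MFE}(x)=\max_jc_j$, and let $\kappa=\min\{m,n\}$. A *block* has $h$ heads, a residual stream of dimension $D$, and $N$ hidden neurons. At the last position it computes the following, in exact arithmetic.

- **Attention.** Head $g$ assigns a weight $e_g(i,j)>0$ and a value $v_g(i,j)\in\mathbb R^D$ to token $j$ at position $i$. Then
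$$u=u_0+\sum_{g=1}^h\frac{\sum_i e_g(i,x_i)\,v_g(i,x_i)}{\sum_i e_g(i,x_i)}.$$
Here $e_g$, $v_g$ and $u_0$ may depend arbitrarily on $n$ and $x_n$. This covers absolute, relative and rotary positional encodings, and normalization before attention.
- **MLP.** $o=u+W_2\,\sigma(W_1\mathrm{LN}_1(u)+b_1)+b_2$. We also allow the residual term to be $\mathrm{LN}_1(u)$. Neurons may be gated, that is, multiplied by an affine function of $\mathrm{LN}_1(u)$.
- **Output.** $y=\langle w,\mathrm{LN}_2(o)\rangle+b$.

Each normalization has the form
$$\mathrm{LN}(z)=\frac{\Gamma z}{\sqrt{\|\Pi z\|_2^2+\varepsilon}}+\beta,$$
where $\Gamma,\Pi$ are matrices and $\varepsilon>0$. This includes LayerNorm, RMSNorm and the identity.

The block has **size at most $S$** if $S\ge2$ bounds all of the following:

- $h$, $D$ and $N$;
- the absolute values of the entries of $u_0$, of the value vectors, and of all MLP, normalization and output parameters;
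- $1/\varepsilon$ in each normalization, $|\sigma(0)|$, and the Lipschitz constant of $\sigma$.

The attention weights $e_g$ are unrestricted. A usual block with $p$-bit fixed-point parameters has size polynomial in $h,D,N$ and $2^p$. We write $\mathrm{poly}(S)$ for $S^{O(1)}$ with an absolute constant in the exponent. Logarithms are base two.

## 4 When the Histogram Can Be Read

### 4.1 One More Nonlinear Stage Suffices

With two hidden layers, the construction of Safran et al. (2024), adjusted for ties, gives
$$\mathrm{MFE}(x)=\sum_j\mathrm{ReLU}\Big(c_j-n\sum_i\mathrm{ReLU}\big(c_i-c_j+\mathbf 1[i<j]\big)\Big).$$
Only the first maximizing $j$ contributes. The positive result of Yehudai et al. therefore holds if their MLP is given a second hidden layer.

An argmax over $n$ output labels can also supply the extra stage. Give label $q$ the score $\#\{j:c_j=q\}-(m+1)\#\{j:c_j>q\}$. Each score is a sum of univariate functions of the counts, so one hidden layer of polynomial size computes it. Only $q=\mathrm{MFE}(x)$ has a positive score.

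### 4.2 Heads Can Replace a Hidden Layer for Small Counts

**Proposition 4.1.** *For every $K\ge1$ there is a block of size $m\cdot2^{O(K)}$ that computes MFE exactly whenever all counts are at most $K$. It has $mK$ scalar-valued heads, $2K$ ReLU neurons and no normalization.*

*Proof.* For $j\in[m]$ and $r\in[K]$, take a head that gives token $j$ weight $1+n/r$ and value $n/(n+r)$, and gives every other token weight $1$ and value $0$. Its output, written to its own coordinate, is $c_j/(c_j+r)$.

The matrix $(c/(c+r))_{c,r\in[K]}$ is a Cauchy matrix with rescaled rows. By the explicit formula for the inverse of a Cauchy matrix, its inverse has entries of magnitude $2^{O(K)}$. So for each $q\in[K]$, a combination of the functions $c/(c+r)$ with coefficients of magnitude $2^{O(K)}$ equals $\mathbf 1[c\ge q]$ on $\{0,\dots,K\}$. Hence $f_q=\#\{j:c_j\ge q\}$ is linear in $u$, and
$$\mathrm{MFE}(x)=\sum_{q=1}^K\big(\mathrm{ReLU}(f_q)-\mathrm{ReLU}(f_q-1)\big).\qquad\square$$

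When $n=O(m)$, this solves the usual set disjointness instances at polynomial size. It also solves uniformly random inputs with high probability. A general lower bound needs different instances.

## 5 One Block Needs Superpolynomial Size

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for all sufficiently large $\kappa$, no block of size at most $\kappa^{c\log\kappa}$ satisfies either of the following.*

*(a) $|y-\mathrm{MFE}(x)|\le\kappa^{1/50}$ for every input $x$.*

*(b) For every input with a unique most frequent token $j$, the output is $y\ge1$ if $j$ is even and $y\le-1$ if $j$ is odd.*

In particular, if $m$ and $n$ are polynomially related and $p=O(\log n)$, then no polynomial choice of $d$, $h$ and $N$ solves MFE. Part (b) shows that the difficulty also arises for a yes/no answer.

We prove the step concerning attention here, and complete the proof in Appendix A.

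### 5.1 A Random Background Makes Attention Low Degree

A head can divide by almost any function of the form $\sum_ie(i,x_i)$. The next lemma limits this ability for all heads simultaneously, while keeping exact control of the counts.

**Lemma 5.2.** *Consider a block of size at most $S$. Let $T>16$ and $1\le s\le T^2/8$ be integers with $h(T^{-s}+e^{-T^2/8})<1$. Take between $1$ and $T$ disjoint groups of $2T^3$ positions each, none containing position $n$. Assign two distinct tokens $a_\tau,b_\tau$ to each group $\tau$, and fix all tokens outside the groups.*

*Then there is a map from bit vectors $\xi=(\xi_\tau)$ to inputs $x(\xi)$ such that:*

1. *Group $\tau$ holds $T^3-1+2\xi_\tau$ copies of $a_\tau$, and $b_\tau$ in its other positions.*
2. *Each coordinate of $u(x(\xi))$ is uniformly within $hS(16/T)^s$ of a polynomial in $\xi$ of degree less than $2s$.*

*Proof.* Split each group into $T^3$ pairs of positions. Orient each pair independently and uniformly as $(a_\tau,b_\tau)$ or $(b_\tau,a_\tau)$. Independently, choose one uniformly random pair in each group to be *active*. In $x(\xi)$, inactive pairs follow their orientation. The active pair holds $(a_\tau,a_\tau)$ if $\xi_\tau=1$, and $(b_\tau,b_\tau)$ otherwise. This gives item 1.

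Fix a head. Define the weight of a pair as the largest of the four numbers $e(i,j)$ given by its two positions and two tokens. Let $U$ be the set of $T^2$ heaviest pairs, and let $\omega$ be the smallest weight in $U$. There are two bad events.

- *At least $s$ pairs in $U$ are active.* Any $s$ given pairs are all active with probability at most $T^{-3s}$, so this event has probability at most $T^{-s}$.
- *Fewer than $T^2/4$ pairs in $U$ are oriented so that a heaviest (position, token) combination occurs.* Each pair is so oriented with probability at least $1/2$, independently. By Hoeffding's inequality this event has probability at most $e^{-T^2/8}$.

By a union bound, we can fix choices for which neither event occurs for any head.

Now write the output of a head as $(V_0+V_1)/(Z_0+Z_1)$, where $V_1,Z_1$ are the contributions of the active pairs outside $U$. Both $V_1$ and $Z_1$ are affine in $\xi$, and $0\le Z_1\le2T\omega$. The terms $V_0,Z_0$ depend on a common set of fewer than $s$ bits. The inactive pairs in $U$ ensure that $Z_0\ge(T^2/4-s)\omega\ge T^2\omega/8$. Thus $Z_1/Z_0\le16/T$. Finally,
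$$\frac{V_0+V_1}{Z_0}\sum_{i=0}^{s-1}\Big(-\frac{Z_1}{Z_0}\Big)^i=\frac{V_0+V_1}{Z_0+Z_1}\Big(1-\Big(-\frac{Z_1}{Z_0}\Big)^s\Big).$$
Any function of $s-1$ bits has degree at most $s-1$, so the left side has degree at most $2s-1$. The right side is within $S(16/T)^s$ of the head's output in each coordinate. Summing over heads gives item 2. $\square$

The rest of the proof arranges the bits in $k=4s$ rows. Each monomial seen by the MLP then misses a row, so each neuron has a cheap $k$-party protocol. Set disjointness remains hard for up to a small constant times $\log\kappa$ parties. Since $s=O(\log S/\log\kappa)$ suffices, the argument works until $\log S$ reaches order $\log^2\kappa$.

### 5.2 A Much Larger Bound Would Separate Circuit Classes

**Proposition 5.3.** *If MAJORITY is in nonuniform $\mathsf{ACC}^0$, then for $m\le n^{O(1)}$ there are blocks of size $\exp((\log n)^{O(1)})$, without normalization, that compute MFE to within $1/4$.*

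*Proof.* The predicate $\mathrm{MFE}(x)\ge q$ is an OR of unweighted thresholds of the bits $\mathbf 1[x_i=j]$. Under the assumption it is in $\mathsf{ACC}^0$. By Beigel and Tarui (1994), it is then a function of the number of satisfied conjunctions in a list of $R=\exp((\log n)^{O(1)})$ conjunctions of literals.

Each conjunction says that no (position, token) combination from some forbidden set occurs. One head computes this to any desired accuracy: forbidden combinations get a huge weight and value $0$, and all others get weight $1$ and value $1$. A Boolean function of an integer in $[0,R]$ is computed by $O(R)$ ReLUs with parameters of magnitude $O(R)$. Sum over $q\in[n]$. $\square$

## 6 Few Heads Need Far Larger Size

With few heads, we can hold every denominator nearly constant on a large disjointness instance. This gives a stronger bound, proved in Appendix B.

**Theorem 6.1.** *Let $\kappa$ be sufficiently large. If a block without normalization has $h$ heads and size at most $S$, and computes MFE to within $1/4$, then*
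$$\log S=\Omega\big(\min\{\sqrt\kappa,\ \kappa/h\}\big).$$
*When $n=O(m)$ and $S\ge\kappa$, it suffices that the block is correct on inputs whose counts are bounded by a suitable constant.*

Together with Proposition 4.1, this locates the transition for $n=\Theta(m)$ and bounded counts. At polynomial size, $O(m)$ heads suffice and $\Omega(m/\log m)$ heads are necessary, whatever their dimension.

## 7 Conclusion

Dimension $d\ge m$ lets a block hold the histogram, but does not let it output the largest entry at polynomial size. Extra heads help when counts are small. In general, neither heads nor normalization can substitute for a second hidden layer.

## 8 Limitations

Our bounds are worst-case and asymptotic, and their constants are too weak to predict behavior at practical sizes. We report no experiments. Size includes weight magnitudes outside the attention logits, so we do not rule out small architectures with superpolynomially large weights. The results concern one block with a scalar or binary output, and Section 4.1 shows that some such restriction is necessary. We do not know whether Theorem 5.1 is tight.

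## A Proof of Theorem 5.1

We use three published results.

For $k\ge2$, let $\mu_{k,r}$ be the following distribution on Boolean $k\times r$ matrices. The first $k-1$ rows are uniform, conditioned on having exactly one column in which they are all $1$. The last row is uniform and independent. Let $z(X)$ indicate whether $X$ has an all-ones column. Under $\mu_{k,r}$ there is at most one such column, and $z(X)$ is a uniform bit.

A *cylinder intersection* on a tuple of $k$-row matrices is a product $\chi=\chi_1\cdots\chi_k$ of $\{0,1\}$-valued functions, where $\chi_i$ does not depend on row $i$ of any of the matrices.

**Fact A.1** (Sherstov, 2012; see Rao and Yehudayoff, 2015). *If $X^1,\dots,X^q\sim\mu_{k,r}$ are independent and $\chi$ is a cylinder intersection, then*
$$\Big|\mathbb E\big[\chi\cdot(-1)^{z(X^1)+\dots+z(X^q)}\big]\Big|\le\big(2^{k-1}/\sqrt r\big)^q.$$

**Fact A.2** (Nisan and Szegedy, 1994, by symmetrization and Markov's inequality). *If a real polynomial $P$ on $\{0,1\}^t$ has degree less than $\sqrt t/2$, then $|P(z)|\ge|P(0)|/2$ for some $z\ne0$.*

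**Fact A.3** (Newman, 1964). *Let $R\ge5$ and $\pi(x)=\prod_{i=0}^{R-1}(x+e^{-i/\sqrt R})$. For $x\in[-1,1]$,*
$$\Big|\,|x|-x\,\frac{\pi(x)-\pi(-x)}{\pi(x)+\pi(-x)}\Big|\le3e^{-\sqrt R}.$$

### A.1 Parameters

Suppose a block of size at most $S=\kappa^{c\log\kappa}$ satisfies (a) or (b). Put $t=\lfloor\kappa^{1/50}\rfloor$ and $T=t^{12}$.

We always have $\|u\|_\infty\le(h+1)S$. Because $\varepsilon\ge1/S$, the maps $u\mapsto o$ and $o\mapsto y$ are $\mathrm{poly}(S)$-bounded and $\mathrm{poly}(S)$-Lipschitz on balls of radius $\mathrm{poly}(S)$ about the origin. Hence there is an absolute constant $C_1\ge1$ such that changing each coordinate of $u$ by at most $S^{-C_1}$ changes $y$ by at most $1/8$. Set
$$s=\Big\lceil(C_1+2)\frac{\log S}{\log t}\Big\rceil,\qquad k=4s.$$
Choose $c$ small enough that $2^k\le t$ for all large $\kappa$. For large $\kappa$, the numerical hypotheses of Lemma 5.2 hold, and its error satisfies $hS(16/T)^s\le S^2t^{-s}\le S^{-C_1}$.

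### A.2 The Hard Inputs

Let $X=(X^{\ell,i})_{\ell,i\in[t]}$ be a tuple of Boolean $k\times t^6$ matrices. Give each column of $X^{\ell,i}$ its own token, whose index has the parity of $\ell$. Let $\star$ be another token, with even index. Build the context as follows.

1. Give each matrix entry $t^3$ groups of $2T^3$ positions. In each such group $\tau$, let $a_\tau$ be the token of the entry's column, let $b_\tau$ be a token used nowhere else, and let $\xi_\tau$ equal the entry. There are $kt^{11}\le T$ groups.
2. Outside the groups, place $20t\ell+i$ copies of each column token of $X^{\ell,i}$. Also place $kt^3(T^3+1)$ copies of $\star$, one of them at position $n$.
3. Fill the remaining positions with equally many copies of $\star$ and of each column token. Give the at most $t^8$ leftover positions to one new token.

Steps 1 and 2 use $O(t^{48})\le n$ positions. Only $O(t^{12})$ tokens are needed, so the required parities are available. Fill the groups using Lemma 5.2. The output $y$ is now a function of $X$.

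Let $C$ be the count of $\star$, which does not depend on $X$. If a column of $X^{\ell,i}$ has $\nu$ zeros, its token has count
$$C+20t\ell+i-2t^3\nu.$$
This is below $C$ when $\nu\ge1$. Every token other than $\star$ and the column tokens has count at most $T^3+1<C$.

Draw the matrices independently from $\mu_{k,t^6}$, and put $z_{\ell,i}=z(X^{\ell,i})$. Define the *level* of $z\in\{0,1\}^{t\times t}$ as the largest $\ell$ for which some $z_{\ell,i}=1$, or $0$ if $z=0$. Write $\theta_\ell=C+20t\ell$.

If $z=0$, the unique most frequent token is $\star$. Otherwise it is the token of the all-ones column in the lexicographically last matrix that has one. Therefore, at level $\ell$,
$$\theta_\ell\le\mathrm{MFE}\le\theta_\ell+t,\quad\text{and the unique most frequent token has the parity of }\ell.\tag{1}$$

### A.3 The Output Is Close to a Ratio of Functions of Small Norm

For a real function $H$ on all Boolean tuples $X$, let $\|H\|_*$ be the minimum of $\sum_j|\alpha_j|$ over representations $H=\sum_j\alpha_j\chi^{(j)}$ by cylinder intersections (Lee and Shraibman, 2009). This norm is at least $\|H\|_\infty$, and $\|1\|_*=1$. It is submultiplicative, because a product of cylinder intersections is a cylinder intersection.

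**Lemma A.4.** *There are functions $F,G$ with $G\ge1$ and $|y-F/G|\le1/2$ everywhere, such that $\|F\|_*,\|G\|_*\le\Lambda$ for some $\Lambda=\exp(O(\log^4S))$.*

*Proof.* **Attention.** Replace $u$ by the polynomial $\tilde u$ from Lemma 5.2. This changes $y$ by at most $1/8$. Linear and quadratic functions of $\tilde u$ have degree less than $k$ in the entries of $X$.

**The hidden layer.** Let $P$ be a polynomial of degree less than $k$, and let $E_i$ be the operator that substitutes zeros for row $i$ of all the matrices. Each monomial of $P$ misses a row, so $\prod_{i=1}^k(I-E_i)P=0$. Telescoping gives
$$P=\sum_{i=1}^kE_i\prod_{j<i}(I-E_j)P.\tag{2}$$
The $i$-th summand does not depend on row $i$, and is bounded by $2^k\|P\|_\infty\le S\|P\|_\infty$.

Each hidden neuron is a function of at most three such polynomials: two linear forms in $\tilde u$, and the quadratic form in $\mathrm{LN}_1$. These polynomials are $\mathrm{poly}(S)$-bounded, and on their range the function is $\mathrm{poly}(S)$-bounded and $\mathrm{poly}(S)$-Lipschitz. The same is true of each coordinate of the residual term.

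Decompose the three polynomials by (2), and round the $3k$ summands to a grid of spacing $1/\mathrm{poly}(S)$. The tuples $X$ that share all the rounded values form a cylinder intersection. There are $S^{O(k)}$ such classes. On each class, replace the neuron by its value at one representative. This approximates the neuron to any prescribed accuracy $1/\mathrm{poly}(S)$ by a function of norm $S^{O(k)}$.

Doing the same for the residual term and taking linear combinations, we obtain an approximation $\tilde o$ of the MLP output whose coordinates have norm $S^{O(k)}$. For a fine enough grid, using $\tilde o$ changes $y$ by at most another $1/8$.

**The final normalization.** The output computed from $\tilde o$ is $b'+A/\sqrt B$, where $b'$ is a constant, $A$ is linear in $\tilde o$, and $B=\|\Pi\tilde o\|_2^2+\varepsilon$. After rescaling $A$ and $B$, we may assume
$$1/\mathrm{poly}(S)\le B\le1,\qquad|A|,|b'|\le\mathrm{poly}(S),\qquad\|A\|_*,\|B\|_*\le S^{O(k)}.$$

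With $\pi$ as in Fact A.3, define polynomials $P_R,Q_R$ by
$$P_R(x^2)=x\big(\pi(x)-\pi(-x)\big),\qquad Q_R(x^2)=\pi(x)+\pi(-x).$$
Each has degree at most $R$ and nonnegative coefficients summing to at most $2^{R+1}$. Also $Q_R\ge2\pi(0)\ge e^{-R^2}$ on $[0,1]$. For a suitable $R=O(\log^2S)$, Fact A.3 at $x=\sqrt B$ gives
$$\frac{P_R(B)}{Q_R(B)}\ge\frac{\sqrt B}2,\qquad\Big|\frac{A\,Q_R(B)}{P_R(B)}-\frac A{\sqrt B}\Big|\le\frac14.$$
Set $G=\lambda P_R(B)$ and $F=\lambda\big(b'P_R(B)+A\,Q_R(B)\big)$, where $\lambda=e^{R^2}\mathrm{poly}(S)$ is large enough that $G\ge1$. The three errors add up to at most $1/2$. By submultiplicativity and $k\le\log S$, both norms are at most $\exp(O(R^2+Rk\log S))=\exp(O(\log^4S))$. $\square$

We may assume $\Lambda\ge\kappa$. Note that $\log\Lambda=O(\log^8\kappa)$.

### A.4 Averaging Gives Low-Degree Polynomials

Write $\bar H(z)=\mathbb E[H(X)\mid z]$.

**Lemma A.5.** *Suppose $\|H\|_*\le\Lambda^3$. For every $z$ of level $\ell<t$, there is a $z'$ of level $\ell+1$ with*
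$$|\bar H(z')|\ge\tfrac12|\bar H(z)|-\tfrac1{50}.$$

*Proof.* Since $z$ is uniform, the Fourier coefficient of $\bar H$ at $J\subseteq[t]^2$ is $\mathbb E\big[H\cdot(-1)^{\sum_{j\in J}z_j}\big]$. Fixing the matrices outside $J$ turns a cylinder intersection into a cylinder intersection. So Fact A.1 bounds this coefficient in absolute value by
$$\Lambda^3\big(2^{k-1}/t^3\big)^{|J|}\le\Lambda^3(2t^2)^{-|J|}.$$
Truncating the Fourier expansion at degree $\Delta=\lfloor\sqrt t/3\rfloor$ therefore causes a uniform error of at most
$$\Lambda^3\sum_{q>\Delta}\binom{t^2}{q}(2t^2)^{-q}\le\Lambda^32^{-\Delta}\le\tfrac1{100}$$
for large $\kappa$.

Restrict the truncated polynomial to the subcube through $z$ in which only $z_{\ell+1,1},\dots,z_{\ell+1,t}$ vary. The origin of this subcube is $z$, and all its other points have level $\ell+1$. Apply Fact A.2 and account for the truncation error at both points. $\square$

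### A.5 Each Level Forces Growth

**Case (a).** By (1) and Lemma A.4, at level $\ell$ we have $|F/G-\theta_\ell|\le t+\kappa^{1/50}+1/2\le3t$. In particular, $\theta_\ell\le\Lambda+3t\le2\Lambda$. Multiplying by $G$ and averaging gives
$$|\bar F(z)-\theta_\ell\bar G(z)|\le3t\,\bar G(z)\qquad\text{for every }z\text{ of level }\ell.\tag{3}$$

Let $z$ have level $\ell<t$, and put $H=F-\theta_{\ell+1}G$. Then $\|H\|_*\le\Lambda^3$. Since $\theta_{\ell+1}-\theta_\ell=20t$, (3) gives $|\bar H(z)|\ge17t\,\bar G(z)$. Lemma A.5 and (3) now give a $z'$ of level $\ell+1$ with
$$3t\,\bar G(z')\ge|\bar H(z')|\ge\tfrac{17}2t\,\bar G(z)-\tfrac1{50}.$$
As $\bar G\ge1$, it follows that $\bar G(z')\ge2\bar G(z)$. Starting from $z=0$ and repeating $t$ times yields $2^t\le\|G\|_\infty\le\Lambda$.

**Case (b).** By (1) and Lemma A.4, at level $\ell$ we have $(-1)^\ell F\ge1/2$, and hence $(-1)^\ell\bar F\ge1/2$.

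Let $z$ have level $\ell<t$, and put $v=\bar F(z)$. Apply Lemma A.5 to $H=F+\frac34v$, which has norm at most $2\Lambda$. It gives a $z'$ of level $\ell+1$ with
$$\big|\bar F(z')+\tfrac34v\big|\ge\tfrac78|v|-\tfrac1{50}>\tfrac34|v|.$$
Since $\bar F(z')$ and $v$ have opposite signs, this forces $|\bar F(z')|>\frac32|v|$. Starting from $z=0$ and repeating $t$ times yields $\frac12(3/2)^t\le\|F\|_\infty\le\Lambda$.

In both cases $t=O(\log\Lambda)=O(\log^8\kappa)$. This contradicts $t=\lfloor\kappa^{1/50}\rfloor$ for large $\kappa$. $\square$

## B Proof of Theorem 6.1

We use two more published results.

- **Approximate rank of disjointness** (Razborov, 2003; see also Sherstov, 2011). Any real matrix that is entrywise within $1/3$ of $(\mathbf 1[\alpha\cap\beta\ne\emptyset])_{\alpha,\beta\subseteq[q]}$ has rank $2^{\Omega(\sqrt q)}$.
- **The Sauer–Shelah lemma**, in the following form. Any family of more than $2^{0.82q}$ subsets of $[q]$ shatters a set of size at least $q/4$. That is, every subset of that set is its intersection with some member of the family.

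We may assume $S\ge\kappa$, by Theorem 5.1 for the first assertion and by hypothesis for the second. We may also assume $h\log S\le c'\kappa$ for a small absolute constant $c'$, since otherwise we are done.

**The inputs.** We pad the reduction of Yehudai et al. (2024). Let $T=\lfloor(\kappa-1)/4\rfloor$, and take distinct tokens $\star$ and $s_j,s'_j,s''_j$ for $j\in[T]$. Given $a,b\subseteq[T]$:

- Position $j$ holds $s_j$ if $j\in a$, and $s'_j$ otherwise.
- Position $T+j$ holds $s_j$ if $j\in b$, and $s''_j$ otherwise.
- Position $n$ holds $\star$.
- The other positions hold $C$ copies of each of $s_1,\dots,s_T,\star$, and at most $T$ new, distinct tokens.

Then $\mathrm{MFE}=C+1+\mathbf 1[a\cap b\ne\emptyset]$. If $n=O(m)$, then $C=O(1)$.

**Bounding the denominators.** Process the heads in turn. For each head, find its heaviest (position, token) option among the indices $j$ not yet fixed. Fix the membership of that $j$ in $a$ and $b$ so that this option occurs and $j\notin a\cap b$. Since $h\le T/2$, a set $I$ of at least $T/2$ indices remains free. From now on $a,b$ denote subsets of $I$.

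Rescale each head's weights so that the fixed positions contribute $1$ to its denominator. Every free option then has weight at most $1$. The denominator is $1+Z_A(a)+Z_B(b)$, with $Z_A,Z_B\in[0,T]$.

**Freezing the denominators.** Let $\eta=1/\mathrm{poly}(S)$ be sufficiently small. Color $a$ by the values $\lfloor Z_A(a)/\eta\rfloor$ of all the heads, and color $b$ in the same way using $Z_B$. Each coloring has $S^{O(h)}\le2^{T/100}$ colors if $c'$ is small enough.

The largest color class of sets $a\subseteq I$ shatters some $I'\subseteq I$ with $|I'|\ge T/8$. Among the sets $b\subseteq I'$, the largest color class shatters some $I''\subseteq I'$ with $|I''|\ge T/32$.

For each $\alpha\subseteq I''$, choose $a_\alpha$ in the first class with $a_\alpha\cap I'=\alpha$. For each $\beta\subseteq I''$, choose $b_\beta$ in the second class with $b_\beta\cap I''=\beta$. Because $b_\beta\subseteq I'$,
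$$a_\alpha\cap b_\beta=\alpha\cap\beta.$$

On these inputs each denominator is at least $1$ and varies by at most $2\eta$. Replace it by its value on one of them. This changes each coordinate of $u$ by at most $2\eta hS$, and puts $u$ in the form $f_A(\alpha)+f_B(\beta)$, with both terms bounded by $\mathrm{poly}(S)$.

**Bounding the rank.** Each neuron now depends on $\alpha$ through at most two linear forms in $f_A(\alpha)$. Round these to multiples of $\eta$. Viewed as a matrix indexed by $(\alpha,\beta)$, the neuron then has at most $\mathrm{poly}(S)$ distinct rows. The residual and bias terms contribute rank at most two.

For small enough $\eta$, the matrix of outputs is therefore entrywise within $1/12$ of a matrix of rank $\mathrm{poly}(S)$. Subtracting $C+1$ gives a matrix of rank $\mathrm{poly}(S)$ that is entrywise within $1/3$ of $\mathbf 1[\alpha\cap\beta\ne\emptyset]$. Hence $\log S=\Omega(\sqrt{|I''|})=\Omega(\sqrt\kappa)$. $\square$
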